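# Exact Nonlinear Resource Allocation in Õ(mn) Expected Operations, Given Demand and Scalar Root Oracles

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Nonlinear Resource Allocation Problem (RAP) divides N resources among M tasks with non-increasing convex costs, over m arcs with arbitrary gains. Bangla and Castañón gave a pseudo-polynomial auction that solves it approximately. We solve it exactly in $\tilde O(mn)$ expected real operations, where $n=N+M$, or in $n^{3+o(1)}$ operations deterministically. The costs are accessed through two oracles, which evaluate demand curves and solve monotone equations in one unknown. The bounds do not depend on the supplies, gains or costs. Without the second oracle, for costs of bounded slope and with unit-cost rounding, we obtain the auction's $\epsilon$-guarantee with an additive logarithmic dependence on $1/\epsilon$.**

## I. INTRODUCTION

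Suppose that divisible resources of several kinds must be shared among tasks. The effectiveness of each resource depends on the task, and each task has diminishing returns. Exponential costs give the allocation of search effort [2], and logarithmic costs give the linear Fisher market [3].

Bangla and Castañón [1] treated general non-increasing convex costs. Their revised auction reaches $\epsilon$-complementary slackness in $O(N^3M^2p_{\max}c_{\max}/\epsilon)$ iterations, where $p_{\max}$ and $c_{\max}$ bound the prices and gains. Later work on convex flows with gains made the dependence on accuracy logarithmic. Up to factors polylogarithmic in the data and the accuracy, Végh [4] needs $O(m(m+n\log n))$ operations. Jiang, Li, Sidford and Zhang [5] need $\tilde O(m+n\sqrt m)$ under differentiability and barrier assumptions. These methods are approximate, and their bounds depend on the numerical data.

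Exact algorithms with data-independent bounds are known in special cases. Olver and Végh [6] solve uncapacitated linear generalized maximum flow in $\tilde O(m^2n)$ operations. Orlin [3] solves Fisher markets in $O(n^4\log n)$, and Garg, Taherijam and Vazirani [7] extend his method to Arctic auctions in $\tilde O(mn^2)$. Végh [8] handles a class of convex costs through exact oracles, on networks without gains. We know of no published bound of this kind for RAP with general costs.

We prove an expected bound of $\tilde O(mn)$ real operations for general costs, given a demand oracle and a scalar root oracle. Up to logarithmic factors, this equals Orlin's bound [9] for the linear transportation problem without gains. Neither smoothness nor strict convexity is needed.

Like [3], [6], [8], [9], we repeatedly find arcs whose flow is so large that they must be tight at the optimum. The difficulty is to find them at a cost of $\tilde O(m)$ each. A search first locates a scale at which such arcs exist. Prices at that scale are then approximated, after which the gains can be treated as ordinary arc costs. Finally, a scaling procedure finds the arcs, with a number of shortest path computations nearly proportional to the number of nodes it eliminates.

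Several other ideas are borrowed. Approximate flow solvers are used inside a strongly polynomial algorithm in [10]. Skipping stretches of a central path goes back to [11], and capacity scaling for convex costs is developed in [12]. Our approximation routine is in the spirit of the box-constrained Newton method [13].

Section II states the problem and the oracles. Section III develops the structure of prices, and Section IV gives the algorithm and its complexity. Section V implements the root oracle and derives the bound for $\epsilon$-complementary slackness. Section VI concludes.

## II. PROBLEM FORMULATION

Let $(W,T,E)$ be a bipartite graph with $N$ sources, $M$ sinks, $m$ arcs and no isolated node, and put $n=N+M$. Source $i$ has supply $s_i>0$, and arc $(i,j)$ has gain $c_{ij}>0$. Sink $j$ has a closed, convex, non-increasing cost $f_j$ on $[0,\infty)$, finite except possibly at $0$. RAP is

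$$\min_{x\ge0}\ \sum_{j}f_j(z_j)\quad\text{subject to}\quad\sum_jx_{ij}=s_i,\qquad\sum_ic_{ij}x_{ij}=z_j.\tag{1}$$

Every feasible $z_j$ is below $Z_j=2\sum_ic_{ij}s_i$. For a price $t\ge0$, let $\Theta_j(t)$ be the interval of minimizers of $f_j(z)+tz$ over $[0,Z_j]$, and let $-F_j(t)$ be the minimum. Then $F_j$ is convex, and $\partial F_j(t)=-\Theta_j(t)$ for $t>0$. Also $\Theta_j(t)\to0$ as $t\to\infty$. With $F_i(t)=s_it$ for sources, the dual problem is

$$\min_{p\ge0}\ F(p)=\sum_{v\in W\cup T}F_v(p_v)\quad\text{subject to}\quad p_i\ge c_{ij}p_j\quad\forall(i,j)\in E.\tag{2}$$

An arc is *tight* if its constraint holds with equality. By Lagrangian duality, both problems have optimal solutions. Feasible $x$ and $p$ are both optimal exactly when $x$ uses only tight arcs and $z_j\in\Theta_j(p_j)$ for all $j$. The inequality $F_j(t)\ge-f_j(z)-tz$, with $z>0$ small, shows that $F$ grows linearly in $\|p\|$ on the feasible cone.

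We count real additions, subtractions, multiplications, divisions and comparisons, along with ordinary word operations. The notation $\tilde O$ hides powers of $\log n$ only. The costs are accessed as follows.

- The *demand oracle* returns the endpoints of $\Theta_j(t)$. It is charged one operation.
- The *root oracle* takes $S\in\mathbb R$, $\delta\ge0$, and $\ell$ sinks $j_k$ with numbers $w_k,a_k>0$. For the monotone map
$$\varphi(t)=S-\delta/t-\sum_{k=1}^{\ell}w_k\Theta_{j_k}(a_kt),\tag{3}$$
it returns $\inf\{t>0:\max\varphi(t)\ge0\}$ and $\sup\{t>0:\min\varphi(t)\le0\}$, where $\inf\emptyset=\infty$ and $\sup\emptyset=0$. It is charged $\ell+1$ operations.

The relation $0\in\varphi(t)$ is the optimality condition of a one-source problem with weighted costs and one extra logarithmic task. An exact algorithm needs some ability to solve equations, since one source and polynomial costs can already have an irrational optimum.

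We use the following known results.

**Proposition 1 ([14, Thm. 2.1], [15, Thm. 1.1]):** Consider an ordinary minimum-cost flow problem with $m'$ arcs, no isolated node, and integer data of magnitude at most $B\ge2$. An optimal flow and optimal potentials can be found in expected time $O(m'\log^{O(1)}(m'+B))$. An optimal flow can be found deterministically in time $m'^{\,1+o(1)}\log^2B$.

In the deterministic case, a second call supplies the potentials. Add a root with zero-cost arcs to all nodes of the optimal residual network, make the capacities non-binding, and ship one unit to every node. The support of the resulting flow contains a shortest path tree.

We first dispose of zero prices.

**Lemma 1:** With $O(m)$ further operations, optimal solutions of (1) and (2) can be obtained from those of two instances whose optimal prices are all positive. The first has piecewise linear costs with at most two pieces. The second is a subinstance of the original.

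*Proof:* Let $\bar z_j=\min\Theta_j(0)$ and $\eta=\frac12(c_{\min}/c_{\max})^n$, where $c_{\min}$ and $c_{\max}$ are the extreme gains. In the first instance, the cost of $j$ has slope $-1$ up to $\bar z_j$ and slope $-\eta$ afterwards. Let $(\tilde x,\tilde z,\tilde p)$ be optimal for it. All sink prices are at least $\eta$, because $\tilde z_j<Z_j$. Call $j$ *short* if $\tilde z_j<\bar z_j$. A short sink has $\tilde p_j\ge1$.

Write $j\to j'$ if some source with $\tilde x_{ij}>0$ is adjacent to $j'$. Then $\tilde p_j\ge(c_{\min}/c_{\max})\tilde p_{j'}$. Let $J_0$ consist of the sinks from which no short sink is reachable, and $I_0$ of the sources with all neighbors in $J_0$. Only $I_0$ feeds $J_0$ in $\tilde x$, and $\tilde z\ge\bar z$ on $J_0$. Outside $J_0$ we have $\tilde p_j>\eta$, so $\tilde z_j\le\bar z_j$.

Delete $I_0\cup J_0$ to get the second instance. Its optimal solutions extend to the original instance by using the flow $\tilde x$ and zero prices on $I_0\cup J_0$.

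Let $(x,z,p)$ be optimal for the second instance, and let $J$ be its set of sinks with price zero. Then $z\ge\bar z$ on $J$. Moreover, $x$ feeds $J$ only from the set $I$ of remaining sources whose remaining neighbors all lie in $J$. Hence

$$\sum_J\tilde p_j\bar z_j\le\sum_J\tilde p_jz_j\le\sum_I\tilde p_is_i\le\sum_J\tilde p_j\tilde z_j\le\sum_J\tilde p_j\bar z_j.$$

Equality holds throughout, so $J$ has no short sink and $\tilde x$ feeds $J$ only from $I$. Thus $J\cup J_0$ is closed under $\to$, which forces $J=\emptyset$. ■

Both oracles for the first instance can be implemented directly, with a logarithmic overhead for sorting. From now on we fix a positive minimizer $p^*$ of (2).

## III. CONTRACTED NETWORKS AND CENTRAL PRICES

### A. Contraction

An arc known to be tight at $p^*$ fixes the ratio of two prices, so we merge its ends. A node $v$ of the resulting network is a group of original nodes $k$ with prices $a_kp_v$, for known $a_k>0$. Its objective is $F_v(t)=\sum_kF_k(a_kt)$, and its *net supply* is the interval

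$$b_v(t)=[b_v^-(t),b_v^+(t)]=\partial F_v(t)=\sum_{i\in v\cap W}a_is_i-\sum_{j\in v\cap T}a_j\Theta_j(a_jt).$$

The map $b_v$ is monotone, $b_v^-$ is left-continuous, and $b_v^+$ is right-continuous. Evaluating or inverting it costs $O(|v|)$.

Each arc between different groups gives a constraint $p_u\ge\gamma_{uv}p_v$. Constraints within a group hold automatically. Let $\bar P$ be the cone of nonnegative feasible prices, and $P$ its subset of positive vectors. The vector $p^*$ still minimizes $F$, so every minimizer for the contracted network expands to one for (2). We retain the original values of $n$ and $m$ in all bounds.

Let $\Gamma(u,v)$ be the largest product of gains along a path from $u$ to $v$. It is $0$ if there is no path, and $\Gamma(v,v)=1$. We always keep a vector of $P$. With it as a potential, Dijkstra's algorithm solves best-gain path problems in $\tilde O(m)$ operations.

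A *flow for* $p\in P$ is a nonnegative vector $y$ supported on the arcs tight at $p$. It is measured in money, so it is conserved along each arc. Write $\nabla y_v$ for outflow minus inflow at $v$, and $\nabla y(U)$ for the sum over $U$.

**Lemma 2:** Let $y$ be a flow for $p$, and let $p'\in\bar P$. On an arc $(u,v)$ tight at $p$ we have $p'_u/p_u\ge p'_v/p_v$, with equality exactly when the arc is tight at $p'$. For every non-decreasing function $\chi$,

$$\sum_v\chi(p'_v/p_v)\nabla y_v\ge0.$$

In particular, $\nabla y(\{p<p'\})\ge0$ and $\nabla y(\{p>p'\})\le0$.

*Proof:* Divide $p'_u\ge\gamma_{uv}p'_v$ by $p_u=\gamma_{uv}p_v$. The sum equals $\sum_{(u,v)} y_{uv}[\chi(p'_u/p_u)-\chi(p'_v/p_v)]$. ■

For $\delta>0$, the *central price vector* $p(\delta)$ is the unique minimizer of $F(p)-\delta\sum_v\ln p_v$ over $P$. By the optimality conditions, there are a flow $y$ for $p=p(\delta)$ and numbers $\beta_v$ with

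$$\beta_v\in b_v(p_v),\qquad\nabla y_v=p_v\beta_v-\delta.$$

We call $(p,\beta,y)$ a *$\delta$-solution*. Similarly, some $(p^*,\beta^*,y^*)$ satisfies these conditions with $\delta=0$.

**Lemma 3:** Let $p=p(\delta)$.

(a) We have $p^*\le p$.

(b) Let $y$ be any flow for $p$, and let $\beta_v\in b_v(p_v)$. An arc whose flow exceeds $\sum_v|p_v\beta_v-\nabla y_v|$ is tight at $p^*$.

(c) Some $\delta$-solution has $\max_v|p_v\beta_v|\le(n+1)\delta+\sum_v\operatorname{dist}(0,p_vb_v(p_v))$.

*Proof:* Put $r_v=p_v^*/p_v$.

(a) Take a $\delta$-solution. Suppose $\max r>1$, and let $U$ be the set of maximizers. Lemma 2 gives $\nabla y(U)\ge0\ge\nabla y^*(U)$. As $r$ is constant on $U$, this yields $\sum_Up_v\beta_v>0\ge\sum_Up_v\beta_v^*$. But $\beta^*\ge\beta$ on $U$ by monotonicity.

(b) Suppose $(u,v)$ carries flow and is not tight at $p^*$. Then $r_v<r_u\le1$. Let $X=\{w:r_w\le r_v\}$, so that $\beta\ge\beta^*$ on $X$. Apply Lemma 2 to $y^*$, with $p'=p$ and $\chi(t)=t\,\mathbf 1[t\ge1/r_v]$. It gives $\sum_Xp_w\beta_w^*\ge0$, and hence $\sum_Xp_w\beta_w\ge0$. No flow of $y$ leaves $X$, so

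$$y_{uv}\le-\nabla y(X)\le\sum_X(p_w\beta_w-\nabla y_w).$$

(c) Choose a $\delta$-solution with least total arc flow. Its flow decomposes into paths from nodes with $\nabla y>0$ to nodes with $\nabla y<0$. Every path has an end $v$ at which $\nabla y_v$ is the point of $p_vb_v(p_v)-\delta$ nearest to zero, since otherwise its flow could be reduced. The paths therefore carry at most $\sum_v[\operatorname{dist}(0,p_vb_v(p_v))+\delta]$ in total. This bounds every $|\nabla y_v|$. ■

### B. The load at a scale

Lemma 3(b) is useful when some flows are much larger than $\delta$. We now define a quantity that detects this.

Suppose $v$ contains a source. Then $b_v$ is eventually positive, and its graph has a unique point $(\alpha_v(\delta),\sigma_v(\delta))$ with $\alpha_v\sigma_v=\delta$. One root call finds it. Both coordinates are non-decreasing in $\delta$, and so both are continuous. Any other node is a single sink, for which we put $\alpha_v=\infty$ and $\sigma_v=0$. Define

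$$\hat p_v=\min_w\frac{\alpha_w}{\Gamma(w,v)},\qquad e_v=\frac{\delta}{\hat p_v}=\max_w\Gamma(w,v)\sigma_w,\qquad d_v=\max\{0,-b_v^+(\hat p_v)\}.$$

Thus $\hat p(\delta)$ is the largest vector of $P$ below $\alpha(\delta)$. It is finite because every sink has a neighbor. The function $e_v$ is continuous and non-decreasing, while $d_v$ is right-continuous and non-increasing.

At $\delta=0$ we use the limits from the right. These can be computed, because $\alpha_v(0)=\sup\{t:b_v^-(t)\le0\}$ and $\sigma_v(0)=\max\{0,b_v(0+)\}$, and $\Theta_j(0+)=\min\Theta_j(0)$.

For $\delta>0$, the *load* is

$$\rho(\delta)=\max\{p\cdot d(\delta):p\in\bar P,\ p\cdot\sigma(\delta)=1\}.$$

Since $p_w\ge\Gamma(w,v)p_v$ on $\bar P$, we have

$$p_ve_v\le p\cdot\sigma\qquad\forall p\in\bar P.\tag{4}$$

So the maximum exists. The load is non-increasing in $\delta$. Taking $p$ proportional to $\Gamma(\cdot,v)$ shows that

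$$d_v>ne_v\ \Longrightarrow\ \rho>1.\tag{5}$$

Fix the parameters

$$L=\lceil\log_2(21n^5)\rceil,\qquad\mu=\frac{2^{-L\lceil\log_2n\rceil}}{20n},\qquad R=\frac{8n}{\mu}.$$

Note that $\log(1/\mu)=O(\log^2n)$.

**Lemma 4:** Suppose $\rho(\Lambda)\le1-\mu/4$ and $0<\delta\le\Lambda$. Then

$$(\delta/\Lambda)\hat p(\Lambda)\le p(\delta)\le R\hat p(\Lambda),$$

and some $\delta$-solution has $\max_v|p_v\beta_v|\le3n^3R\Lambda$.

*Proof:* Take a $\delta$-solution. If $p_v<\hat p_v(\delta)$, then $p_v<\alpha_v(\delta)$, so $\nabla y_v<0$. By Lemma 2 there is no such node. Since $e$ is non-decreasing, $\hat p(\delta)\ge(\delta/\Lambda)\hat p(\Lambda)$, and the lower bound follows.

From here on, $\hat p,\alpha,\sigma,e,d$ are evaluated at $\Lambda$. Let $U=\{p>\hat p\}$. Lemma 2 gives $\sum_Up_v\beta_v\le n\delta$. On $U$ we have $\beta_v\ge-d_v$, and either $\beta_v\ge\sigma_v$ or $p_v\sigma_v\le\Lambda$. In both cases $p_v(\sigma_v-d_v)\le p_v\beta_v+\Lambda$. Outside $U$ we have $p_v\sigma_v\le\Lambda$. Therefore

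$$(\mu/4)\,p\cdot\sigma\le p\cdot(\sigma-d)\le2n\Lambda,$$

and (4) gives $p\le R\hat p$.

By (5), $\hat p_vd_v\le n\Lambda$. On $U$, the numbers $p_v\beta_v$ are thus at least $-nR\Lambda$ and sum to at most $n\delta$. On $\{p<\hat p\}$, they are at most $\Lambda$ and have a nonnegative sum. Where $p_v=\hat p_v$, the interval $p_vb_v(p_v)$ meets $[-n\Lambda,\Lambda]$. Hence $\operatorname{dist}(0,p_vb_v(p_v))\le2n^2R\Lambda$ for all $v$, and Lemma 3(c) finishes the proof. ■

**Lemma 5:** If $\rho(\lambda)>1-\mu$ and $\delta=\mu\lambda$, then every $\delta$-solution has $\max_vp_v\beta_v\ge\lambda$.

*Proof:* Suppose all $p_v\beta_v<\lambda$, and evaluate $\hat p,\alpha,\sigma,d$ at $\lambda$. Monotonicity of $b_v$ gives $p\le\alpha$ and $\beta\le\sigma$. Hence $p\le\hat p$, so $\beta_v\le-d_v$ whenever $d_v>0$. Thus $\beta\le\sigma-d$. Also $\delta/p_v\ge\mu\sigma_v$. For every $p'\in\bar P$, Lemma 2 now gives

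$$0\le\sum_vp'_v(\beta_v-\delta/p_v)\le p'\cdot((1-\mu)\sigma-d).$$

This says that $\rho(\lambda)\le1-\mu$, a contradiction. ■

We call $\lambda>0$ *critical* if $\rho(\lambda)>1-\mu$ and $\rho(4\lambda)\le1-\mu/4$. At a critical scale, both lemmas apply with $\delta=\mu\lambda$ and $\Lambda=4\lambda$.

## IV. THE CONTRACTION ALGORITHM

The algorithm repeats the following round.

1) Find a critical scale $\lambda$, or find optimal prices and stop.
2) Approximate $p(\mu\lambda)$.
3) Find arcs that are tight at $p^*$, and contract them.

Steps 1 and 2 share an approximation routine, which we describe first.

### A. Approximate minimization

**Lemma 6:** Let $\bar p\in P$ and $0<\tau<1/2$. Let $G(p)=\sum_vG_v(p_v)$, where $G_v$ is convex and $(1/\bar p_v)$-Lipschitz on $[0,\infty)$. We can find $p\in P$ such that $G(p)\le G(o)+\tau$ for every $o\in\bar P$ with $o\le\bar p$.

With $D=\log(n/\tau)$, this takes $O(D^2)$ iterations. Each uses $O(D)$ subgradients per node, $mD^{O(1)}$ operations, and one minimum-cost flow problem with $O(m+nD)$ arcs and $O(D)$-bit integer data.

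*Proof:* We first minimize $G$ to within $\tau'$ over a box $\mathcal B=\{p\in P:r/2\le p\le r\}$, where $r\in P$. Start at $r$. Given $p\in\mathcal B$, write other points of $\mathcal B$ as $p_v(1+w_v)$, so that $w_v\in[-1/2,1]$. The constraint of arc $(u,v)$ becomes

$$w_v-w_u\le\zeta_{uv}(1+w_v),\qquad\zeta_{uv}=1-\gamma_{uv}p_v/p_u\in[0,1).$$

Replace it by the stronger constraint $w_v-w_u\le\zeta_{uv}/2$. Write the box bounds as difference constraints too, using an extra coordinate $w_0=0$. If $w^*$ represents a minimizer over $\mathcal B$, then $w^*/4$ satisfies this system.

Let $h$ be the largest power of two not exceeding $\tau'/(16n^2)$. Round all right-hand sides down to multiples of $h$, and regard them as nonnegative arc lengths. Suppose that a vector $w$ violates the rounded constraints by at most $V$ in total along each simple path. Replace $w_v$ by $\min_u(w_u+\operatorname{dist}(u,v))$, and shift to restore $w_0=0$. This gives a solution within $V$ of $w$ in every coordinate. In particular, the rounded system has a solution within $nh$ of $w^*/4$.

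The function $\phi_v(w)=G_v(p_v(1+w))-G_v(p_v)$ is convex and 1-Lipschitz. Define a piecewise linear $\psi_v$ on $[-1/2,1]$, with $\psi_v(0)=0$ and breakpoints $0,\pm h,\pm2h,\pm4h,\dots$. Its slope on a piece is a subgradient of $\phi_v$ at the end farther from zero, rounded to a multiple of $h$. We round upward for $w>0$ and downward for $w<0$. Then $\psi_v$ is convex and 1-Lipschitz, and $\psi_v\ge\phi_v$.

For almost all $w>0$ we have $\psi_v'(w)\le\phi_v'(2w+h)+h$, and the symmetric bound holds for $-1/4\le w<0$. Integration gives

$$\psi_v(w)\le\tfrac12\phi_v(2w)+2h\qquad(|w|\le1/4).$$

Minimize $\sum_v\psi_v$ over the rounded system. This is the dual of a minimum-cost flow problem with one arc per constraint or breakpoint [16]. The constraint arcs may be given capacity $2n$, which is an exact penalty by the repair argument above. All data are multiples of $h$ and have magnitude $O(n)$.

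The minimizer $w$ represents a point of $\mathcal B$, and

$$\sum_v\phi_v(w_v)\le\sum_v\psi_v(w_v^*/4)+n^2h\le\tfrac14\sum_v\phi_v(w_v^*)+2n^2h.$$

So an optimality gap $g$ becomes at most $\frac34g+2n^2h$. The initial gap is at most $n$, and $O(\log(n/\tau'))$ iterations bring it below $\tau'$.

Now put $p^0=\bar p$, and obtain $p^{k+1}$ by this procedure with $r=p^k$. Fix $o$, and write $\vee,\wedge$ for coordinatewise maximum and minimum. The cone $\bar P$ is closed under both, and $G(a\vee b)+G(a\wedge b)=G(a)+G(b)$.

Let $u_k=G(p^k)-G(p^k\vee o)$, so that $u_0=0$. The point $(p^{k+1}\vee o)\wedge p^k$ lies in the box, and its value is $G(p^{k+1}\vee o)+u_k$. Hence $u_{k+1}\le u_k+\tau'$. The midpoint of $p^k$ and $p^k\wedge o$ also lies in the box, and $G(p^k\wedge o)=G(o)+u_k$. Therefore

$$G(p^{k+1})-G(o)\le\tfrac12\big(G(p^k)-G(o)\big)+(k/2+1)\tau'.$$

It suffices to use $K=\lceil\log_2(2n/\tau)\rceil$ boxes and $\tau'=\tau/(2K+4)$. The roundings are done by binary search, with $O(D)$ comparisons each. ■

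We only use Lemma 6 with $\log(1/\tau)=O(\log^2n)$, and we call one such use a *solve*. By Proposition 1, a solve takes $\tilde O(m)$ expected operations, or $m^{1+o(1)}$ deterministically.

**Lemma 7:** Given $\delta>0$, at most one solve and $\tilde O(m)$ further operations establish either $\rho(\delta)>1-\mu$ (the answer *high*) or $\rho(\delta)\le1-\mu/2$ (the answer *low*).

*Proof:* If some $d_v>ne_v$, answer high, by (5). Otherwise, let $G(p)=p\cdot((1-\mu)\sigma-d)/(n\delta)$, and apply Lemma 6 with $\bar p=\hat p$ and $\tau=\mu/(2n)$. A negative value proves $\rho>1-\mu$.

Conversely, suppose $\rho>1-\mu/2$. Scale a maximizer $o$ in the definition of $\rho$ so that $\max_vo_v/\hat p_v=1$. By (4), $o\cdot\sigma\ge\delta$, so $G(o)<-\tau$ and the returned value is negative. A nonnegative value therefore justifies the answer low. ■

### B. Finding a critical scale

The range of possible scales depends on the data, so bisection is too slow. We search over *events* instead. For a node $v$ and constants $c,k>0$, an event is one of the conditions

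$$\text{(i) }d_v(\delta)>c\,e_v(\delta),\qquad\text{(ii) }d_v(\delta)>k,\qquad\text{(iii) }\sigma_v(\delta)<k.$$

By monotonicity and right-continuity, each event holds on an interval $[0,\theta)$. We call $\theta$ its *threshold*. Thresholds of type (i) are finite, since $d_v(\delta)\to0$ as $\delta\to\infty$.

**Lemma 8:** A threshold in $(0,\infty)$ can be computed in $\tilde O(m)$ expected operations, of which $\tilde O(n)$ are oracle charges. Given the matrix $\Gamma$, two such thresholds per node can be computed in $O(n^2)$ operations in total, deterministically.

*Proof:* For (iii), $\theta=k\inf\{t:b_v^+(t)\ge k\}$.

For the other types, compute $\Gamma_w=\Gamma(w,v)$ for all $w$. Put $H^\pm(t)=\max_w\Gamma_wb_w^\pm(\Gamma_wt)$, where $w$ ranges over the nodes that contain a source and have $\Gamma_w>0$. The definition of $\alpha_w$ gives

$$\hat p_v(\delta)<t\iff\delta<tH^-(t),\qquad\hat p_v(\delta)\le t\iff\delta\le tH^+(t).$$

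In particular, $H^-(\hat p_v)\le e_v\le H^+(\hat p_v)$.

For (ii), let $t^*=\inf\{t:b_v^+(t)\ge-k\}$. The event says that $\hat p_v<t^*$, so $\theta=t^*H^-(t^*)$.

For (i), let $t^*=\inf\{t:b_v^+(t)+cH^+(t)\ge0\}$. The event holds if $\hat p_v<t^*$ and fails if $\hat p_v>t^*$, so $0<t^*<\infty$. When $\hat p_v=t^*$, it holds exactly if $\delta<-t^*b_v^+(t^*)/c$, and this bound is at most $t^*H^+(t^*)$. Hence

$$\theta=t^*\max\{H^-(t^*),\,-b_v^+(t^*)/c\}.$$

Here $t^*=\min_wt_w$, where $t_w=\inf\{t:b_v^+(t)+c\Gamma_wb_w^+(\Gamma_wt)\ge0\}$. Each $t_w$ is one root call of cost $O(|v|+|w|)$. Summing over all pairs proves the deterministic claim.

For the randomized claim, scan the nodes $w$ in random order. Keep the current minimum $t$, the value $b_v^-(t)$, and the price $t'=\inf\{s:b_v^+(s)\ge b_v^-(t)\}$. For the next $w$, evaluate $b_v^-(t)+c\Gamma_wb_w^-(\Gamma_wt)$.

- If it is negative, then $t_w\ge t$.
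- If it is positive, then $t_w<t$, and we compute $t_w$.
- If it is zero, monotonicity of the two terms gives $t_w=\max\{t',\inf\{s:b_w^+(\Gamma_ws)\ge b_w^-(\Gamma_wt)\}\}$.

A node costs $O(|w|)$ unless the minimum strictly decreases, in which case it costs $O(n)$. The expected number of decreases is $O(\log n)$. ■

**Lemma 9:** We can find a critical scale or a positive minimizer of $F$ in $\tilde O(m)$ expected operations. Given $\Gamma$, we can do so in $n^{2+o(1)}$ operations deterministically.

*Proof:* Maintain an interval $[\delta_-,\delta_+]$, initially $[0,\infty]$. A positive lower end has been answered high, and a finite upper end has been answered low. An event is *open* if its threshold lies in $(\delta_-,\delta_+]$. This can be decided by evaluating the event at the two ends, with type (i) false at $\infty$.

Given a family of events, repeat the following steps while one of them is open.

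1) Choose an open event, and compute its threshold $\theta$.
2) If Lemma 7 answers high at $2\theta$, set $\delta_-=2\theta$.
3) Otherwise, if it answers low at $\theta/2$, set $\delta_+=\theta/2$.
4) Otherwise, return $\theta/2$, which is critical.
5) If now $\delta_-\ge\delta_+$, return $\delta_-$, which is critical.

An iteration closes all events with threshold at most $\theta$, or all those with threshold at least $\theta$. A uniformly random choice therefore closes a quarter of the open events with probability at least $1/2$.

Each of our families consists of at most two sorted lists per node. The open events form a segment of each list, which binary search finds. For a deterministic choice, compute the threshold at the middle of each segment and take the median of these, weighted by segment length. In either version, the number of iterations is logarithmic in the size of the family (in expectation for the random choice).

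*First family.* Put $\kappa=\mu/(8n)$, and use the events $d_v>\kappa e_v$ and $d_v>ne_v$. Once none is open, the set $Q=\{v:d_v>\kappa e_v\}$ is constant on the interval. Also $d\le ne$ on the interval, because the events $d_v>ne_v$ fail at $\delta_+$.

If $Q=\emptyset$, then (4) gives $\rho\le n\kappa$ on the interval, and we skip the second family. Otherwise the current upper end, which we denote by $\delta_1$, is finite. For $v\in Q$ and $\delta$ in the interval,

$$\kappa e_v(\delta_1)<d_v(\delta)\le ne_v(\delta)\le ne_v(\delta_1).\tag{6}$$

*Second family.* Compute $A_w=\max_{v\in Q}\Gamma(w,v)/e_v(\delta_1)$ by one run of Dijkstra's algorithm. For $v\in Q$ we have $A_v=1/e_v(\delta_1)$, because $e_{v'}\ge\Gamma(v,v')e_v$ for all $v'$. On the interval, $A_w\sigma_w\le1$ for all $w$, and $A_vd_v\le n$ for $v\in Q$.

Put $\xi=\mu\kappa/(16n^2)$. For integers $1\le i\le n/\xi$, use the events

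$$A_w\sigma_w<i\xi\quad(A_w>0),\qquad A_vd_v>i\xi\quad(v\in Q).$$

This family has $2^{O(\log^2n)}$ members. Once none is open, each of these products varies by at most $\xi$ on the interval.

Take a positive $\delta$ in the final interval, and $p\in\bar P$ with $p\cdot\sigma(\delta)=1$. Let $p'_w=\max_{v\in Q}\Gamma(w,v)p_v$. Then $p'\in\bar P$, $p'\le p$, and $p'=p$ on $Q$. By (4) and (6), $p'\le(n/\kappa)A$. The nodes outside $Q$ contribute at most $n\kappa$ to $p\cdot d(\delta)$. Hence

$$\begin{aligned}p\cdot d(\delta)&\le n\kappa+p'\cdot d(\delta_+)+n^2\xi/\kappa\\&\le n\kappa+\rho(\delta_+)(1+n^2\xi/\kappa)+n^2\xi/\kappa\ \le\ 1-\mu/4.\end{aligned}$$

*Conclusion.* In all cases, $\rho\le1-\mu/4$ at every positive finite point of the final interval. If $\delta_->0$, it is critical.

If $\delta_-=0$, Lemmas 3(a) and 4 give $p^*\le R\hat p(\delta)$ for all small $\delta$. Thus $\hat p(0)\in P$ and $e(0)=0$. Since $d\le ne$, we get $b_v^+(\hat p_v(0))\ge0$. Since $\hat p(0)\le\alpha(0)$, we also get $b_v^-(\hat p_v(0))\le0$. So $\hat p(0)$ minimizes every $F_v$, and we return it. ■

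### C. Finding tight arcs

Let $\lambda$ be critical, and put

$$\delta=\mu\lambda,\qquad\Delta_0=25n^3R\lambda,\qquad\eta=\delta/(4n\Delta_0).$$

By Lemma 4, we may fix a $\delta$-solution $(p^\circ,\beta^\circ,y^\circ)$ with all $|p_v^\circ\beta_v^\circ|<\Delta_0/2$.

**Lemma 10:** One solve finds $q\in P$ with $|q_v/p_v^\circ-1|\le\eta$ for all $v$.

*Proof:* Let $\bar p=R\hat p(4\lambda)$ and $l=(\mu/8)\hat p(4\lambda)$. Lemma 4 gives $2l\le p^\circ\le\bar p$. Define $G_v$ by its derivative: truncate $b_v(t)$ to $[-\Delta_0/l_v,\Delta_0/l_v]$, and subtract $\delta/\max\{t,l_v\}$. Then $\bar p_v|G_v'|\le(n/\mu)^{O(1)}\delta$.

The number $\nabla y_v^\circ/p_v^\circ$ is a subgradient of $G_v$ at $p_v^\circ$. By Lemma 2, the resulting linear term in $G(q)-G(p^\circ)$ is nonnegative for $q\in P$. The remainder at $v$ is a nonnegative convex function of $x=q_v/p_v^\circ$ that vanishes at $1$. For $x\ge1/2$ it is at least $\delta(x-1-\ln x)$. It is therefore at least $\delta\eta^2/3$ whenever $|x-1|\ge\eta$. So additive accuracy $\delta\eta^2/4$ suffices, and Lemma 6 applies after rescaling $G$. ■

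We now use $q$ as a fixed conversion rate between quantities and money. Let $\pi_v(k)$ be $\sup\{t:q_vb_v^-(t)\le k\}$, truncated to $[q_v/2,2q_v]$. It is non-decreasing in $k$.

For $\Delta>0$, a *step* at $v$ is an interval $[k,k+\Delta]$ with $k\in\Delta\mathbb Z$. Its *price* is the value of $\pi_v$ at the endpoint farther from zero. Step prices are non-decreasing in $k$.

A *$\Delta$-pair* consists of $p\in P$ and a flow $y$ for $p$ with values in $\Delta\mathbb Z$. We require each $p_v$ to lie between the prices of the two steps adjacent to $\nabla y_v$. In particular,

$$\pi_v(\nabla y_v-\Delta)\le p_v\le\pi_v(\nabla y_v+\Delta).\tag{7}$$

Since $|q_v\beta_v^\circ|<\Delta_0$, the pair $(p^\circ,0)$ is a $\Delta_0$-pair.

**Lemma 11:** Given the flow $y$ of a $2\Delta$-pair, and any price vector for which $y$ is a flow, we can compute a $\Delta$-pair $(p',y')$ with at most $k+2$ runs of Dijkstra's algorithm. Here $k$ is the number of nodes with $\nabla y'_v\ne0$.

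The change from $\nabla y$ to $\nabla y'$ consists of at most $k$ pairs of steps, and each node moves in only one direction. Each pair has a *leading* step, which is the first step taken at its node and moves away from zero.

*Proof:* Form the ordinary residual network of $y$. Forward arcs have cost $-\ln\gamma_{uv}$ and infinite capacity. Reverse arcs have the opposite cost and capacity $y_{uv}$. Add an origin and a destination. Each step above $\nabla y_v$ gives an arc from the origin to $v$, whose cost is the logarithm of the step price. Each step below gives an arc from $v$ to the destination, with minus that logarithm as its cost. These arcs have capacity $\Delta$.

Augment by $\Delta$ along shortest paths as long as their cost is negative. This is the successive shortest path method, and the given prices serve as initial potentials. Steps at a node are generated and used in order. No logarithms need be evaluated, since we can multiply in place of adding.

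After $a\ge1$ augmentations, the added flow is strictly cheaper than every flow of value $(a-1)\Delta$. So no node uses both an upward and a downward step, as deleting the two would not increase the cost. Also, in a decomposition into $a$ paths of value $\Delta$ and cycles, every path has negative cost.

Let $p$ be the prices of the $2\Delta$-pair, and give the origin and destination potential zero. With respect to $\ln p$, an arc has negative reduced cost only if it is an upward step priced below $p_v$ or a downward step priced above $p_v$. By the pricing rule, a first step toward zero has the price of the corresponding old step. So does a second step away from zero. Hence only a first step away from zero can have negative reduced cost. Every path contains such a step, which we designate as leading. The nodes of the leading steps are distinct and end with $\nabla y'_v\ne0$, so $a\le k$.

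At termination, the added flow has least cost among flows of all values. Identifying the origin and destination therefore leaves no negative residual cycle. The distances from the merged node are the logarithms of the required prices $p'$. ■

Apply Lemma 11 in phases $i=1,2,\dots$, with $\Delta_i=2^{-i}\Delta_0$, starting from the zero flow and the prices $q$. Each phase has at most $n$ augmentations, so $|\nabla y_v|\le n\Delta_0$ throughout.

**Lemma 12:** Let $(p,y)$ be the pair produced at a scale $\Delta\ge\delta$. Every arc with flow above $10n^2\Delta$ is tight at $p^*$. If $\Delta\le\lambda/(10n)$, then $\nabla y\ne0$.

*Proof:* We have $|q_v\beta_v^\circ-\nabla y_v^\circ|\le2\delta$, and $p_v^\circ$ is interior to $[q_v/2,2q_v]$. If $p_v>p_v^\circ$, then (7) gives $\nabla y_v+\Delta\ge q_v\beta_v^\circ$. Together with the symmetric statement, this yields

$$\nabla y_v\ge\nabla y_v^\circ-3\Delta\ \text{ on }\{p>p^\circ\},\qquad\nabla y_v\le\nabla y_v^\circ+3\Delta\ \text{ on }\{p<p^\circ\}.\tag{8}$$

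By Lemma 2, $\nabla y-\nabla y^\circ$ has a nonpositive sum on the first set and a nonnegative sum on the second. Its $\ell_1$ norm on either set is thus at most $6\Delta$ times the size of that set. On these two sets, put $\beta_v=\beta_v^\circ$.

Where $p_v=p_v^\circ$, (7) gives some $\beta_v\in b_v(p_v^\circ)$ with $|q_v\beta_v-\nabla y_v|\le\Delta$. Then $|(q_v-p_v^\circ)\beta_v|\le2\eta(n\Delta_0+\Delta)\le\delta$. Altogether,

$$\sum_v|p_v^\circ\beta_v-\nabla y_v|\le7n\Delta.\tag{9}$$

If $\nabla y=0$, then (9) and Lemma 3(c) give a $\delta$-solution with all $|p_v\beta_v|\le9n\Delta$. By Lemma 5, this is impossible when $\Delta\le\lambda/(10n)$.

Next, sort the nodes by $p_v/p_v^\circ$. An arc that carries flow of $y$ and is not tight at $p^\circ$ goes strictly upward in this order. Consider a cut between consecutive distinct ratios, with upper side $U$. Either $U\subseteq\{p>p^\circ\}$, or its complement lies in $\{p<p^\circ\}$. In both cases, (8) and Lemma 2 show that the flow across the cut is

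$$-\nabla y(U)\le-\nabla y^\circ(U)+3n\Delta\le3n\Delta.$$

The arcs that are not tight at $p^\circ$ therefore carry at most $3n^2\Delta$ in total. Deleting their flow leaves a flow for $p^\circ$, for which the sum in (9) is at most $7n\Delta+6n^2\Delta\le10n^2\Delta$. An arc with flow above $10n^2\Delta$ is unaffected by the deletion, and Lemma 3(b) applies. ■

It remains to choose when to stop, so that the contractions pay for the shortest paths. Let $k_i$ be the number of nodes with $\nabla y_v\ne0$ after phase $i$. Put $K_i=\max_{j\le i}k_j$, and $K_i=0$ for $i\le0$. We stop at the first $i$ with

$$K_{i-L}\ge1\qquad\text{and}\qquad K_i\le2K_{i-L},$$

and contract all arcs with flow above $10n^2\Delta_i$.

**Lemma 13:** The procedure stops with $\Delta_i\ge\delta$. If it reduces the number of nodes by $\nu$, then $\nu\ge1$, and it uses $O(\nu\log^2n)$ runs of Dijkstra's algorithm.

*Proof:* Let $i_0$ be the first phase with $\Delta_{i_0}\le\lambda/(10n)$. Then $\Delta_{i_0}>\lambda/(20n)$, and $K_{i_0}\ge1$ by Lemma 12. From then on, $K$ more than doubles every $L$ phases until the procedure stops. As $K\le n$, it stops by phase $i_0+L\lceil\log_2n\rceil$. The choice of $\mu$ gives $\Delta_i\ge\delta$. So there are $O(\log^2n)$ phases, with at most $K_i+2$ runs each.

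Choose $j\le i-L$ with $k_j=K_{i-L}$, and consider

$$\Psi=\sum_v\min\{|\nabla y_v|,\Delta_j\}.$$

After phase $j$, $\Psi=k_j\Delta_j$. In a later phase $t$, a step lowers $\Psi$ by at most $\Delta_t$. A leading step raises $\Psi$ by $\Delta_t$, unless its node began the phase with $|\nabla y_v|\ge\Delta_j$, in which case it leaves $\Psi$ unchanged. There are at most $\Psi/\Delta_j$ such nodes, and each has at most one leading step. Phase $t$ thus multiplies $\Psi$ by at least $1-\Delta_t/\Delta_j$. Since $\prod_{a\ge1}(1-2^{-a})>1/4$, we have $\Psi\ge k_j\Delta_j/4$ after phase $i$.

Nodes with $|\nabla y_v|<\Delta_j/(8n)$ contribute at most $\Delta_j/8$ to $\Psi$. So at least $k_j/8$ nodes have $|\nabla y_v|\ge\Delta_j/(8n)$. Since $m\le n^2/4$, each of them is incident to an arc with flow at least $\Delta_j/(2n^3)$. By the choice of $L$, this exceeds $10n^2\Delta_i$. Each of these nodes is therefore merged with another, and $\nu\ge k_j/16\ge K_i/32>0$. ■

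### D. Complexity

**Proposition 2 (main result):** Given the demand and root oracles, exact optimal solutions of (1) and (2) can be computed by a randomized algorithm that is always correct and takes $\tilde O(mn)$ expected operations. Its expected oracle charge is $\tilde O(n^2)$. They can also be computed deterministically in $n^{3+o(1)}$ operations.

*Proof:* By Lemma 1, we may assume that $p^*>0$. An initial vector of $P$ is given by $p_j=1$ and $p_i=\max_jc_{ij}$. In each round, the contracted arcs are tight at the prices of the last $\Delta$-pair, and these prices provide a vector of $P$ for the next round.

By Lemmas 12 and 13, every round but the last contracts at least one arc, and all contracted arcs are tight at $p^*$. So there are at most $n$ rounds, and the last one returns a positive minimizer $p$ of (2). An optimal allocation is then an ordinary flow $y_{ij}=p_ix_{ij}$ on tight arcs, with source totals $p_is_i$ and sink totals in $p_j\Theta_j(p_j)$. A maximum flow computation finds one in $O(mn\log n)$ operations [17].

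By Lemmas 9 and 10, steps 1 and 2 take $\tilde O(m)$ expected operations per round. They evaluate or invert each $b_v$ polylogarithmically often, and compute polylogarithmically many thresholds. Their expected oracle charge is therefore $\tilde O(n)$ per round.

By Lemma 13, step 3 uses $O(n\log^2n)$ runs of Dijkstra's algorithm over all rounds. Each run costs $\tilde O(m)$, including an oracle charge of $O(n)$. This proves the randomized bounds.

The deterministic version also maintains $\Gamma$, which is initially read off the gains. Merging the ends of an arc amounts to adding the reverse arc with the reciprocal gain, and this updates $\Gamma$ in $O(n^2)$ operations. There are fewer than $n$ merges. Steps 1 and 2 take $n^{2+o(1)}$ operations per round, and step 3 is already deterministic. ■

## V. IMPLEMENTING THE ROOT ORACLE

For the standard cost families, each $\Theta_j$ consists of a bounded number of explicit pieces. Sorting the breakpoints and searching among them reduces a root call, in $O(\ell\log(\ell+1))$ operations and demand evaluations, to one equation with known constants $A$ and $C$.

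| Costs | Remaining equation | Further operations needed |
|---|---|---|
| $-B_j\ln z$, or piecewise linear with $O(1)$ pieces | $A=C/t$ | none |
| $w_j\max\{B_j-z,0\}^2$ | $A+Ct=\delta/t$ | square root |
| $B_je^{-z}$ | $A+C\ln t=\delta/t$ | $\exp$, $\ln$, Lambert $W$ |

Proposition 2 thus holds for each family when the operations in the last column have unit cost.

For arbitrary costs, we can dispense with the root oracle if we ask only for the guarantee of [1]. A feasible allocation and nonnegative sink prices satisfy *$\epsilon$-complementary slackness* if two conditions hold:

- $c_{ij}p_j\ge\max_kc_{ik}p_k-\epsilon$ whenever $x_{ij}>0$;
- $-f_j^+(z_j)\le p_j\le-f_j^-(z_j)$ for all $j$, where $f_j^\pm$ are the one-sided derivatives and $f_j^-(0)=-\infty$.

**Proposition 3:** Suppose $p_{\max}=\max_j(-f_j^+(0))$ is finite. Count an evaluation of $\Theta_j$ or $f_j^\pm$, or a rounding to an integer, as one operation. Then a feasible allocation and prices satisfying $\epsilon$-complementary slackness can be found, without the root oracle, in

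$$\tilde O\big(mn+n^2\log(2+p_{\max}c_{\max}/\epsilon)\big)$$

expected operations.

*Proof:* Let $h=\epsilon/(2c_{\max})$, and round the marginal returns $-f_j'$ up to multiples of $h$. The new costs are convex and non-increasing. Their demand on $(kh,(k+1)h)$ is the constant $\min\Theta_j(kh)$, which vanishes once $kh\ge p_{\max}$.

The breakpoints of (3) now form $\ell$ arithmetic progressions, each of length at most $\lceil p_{\max}/h\rceil$. Evaluating (3) at the weighted median of their middle elements discards a quarter of the remaining breakpoints. Between consecutive breakpoints, the equation is linear in $1/t$. A root call therefore takes $\tilde O((\ell+1)\log(2+p_{\max}/h))$ operations. By the bound on oracle charges in Proposition 2, the rounded instance is solved exactly within the stated bound.

Let $(x,z,p)$ be its solution. If $p_j\in(kh,(k+1)h]$, then $z_j$ lies between $\min\Theta_j((k+1)h)$ and $\min\Theta_j(kh)$. Hence $z_j\in\Theta_j(t)$ for some $t\in[kh,(k+1)h]$. If $p_j=0$, then $z_j\in\Theta_j(0)$. Since $z_j<Z_j$, projecting $p_j$ onto $[-f_j^+(z_j),-f_j^-(z_j)]$ moves it by at most $h$. The arc conditions then hold to within $2hc_{\max}=\epsilon$. ■

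## VI. CONCLUSIONS

Given demand and scalar root oracles, RAP with arbitrary gains and non-increasing convex costs can be solved exactly in $\tilde O(mn)$ expected real operations. Without the root oracle, Proposition 3 replaces the bound $O(N^3M^2p_{\max}c_{\max}/\epsilon)$ of [1] by $\tilde O(mn+n^2\log(2+p_{\max}c_{\max}/\epsilon))$.

These are operation counts. We have not bounded the bit length of the real numbers involved, and we report no experiments. The method is centralized, unlike the auction. For smooth, well-scaled instances at moderate accuracy, the approximate method of [5] has the smaller bound. Whether the $\tilde O(mn)$ bound can be attained deterministically remains open.

## REFERENCES

[1] A. K. Bangla and D. A. Castañón, "Pseudo-polynomial auction algorithm for nonlinear resource allocation," *Proc. American Control Conf.*, 2011.

[2] A. R. Washburn, "Finite method for a nonlinear allocation problem," *J. Optim. Theory Appl.*, vol. 85, 1995.

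[3] J. B. Orlin, "Improved algorithms for computing Fisher's market clearing prices," *Proc. STOC*, 2010.

[4] L. A. Végh, "Concave generalized flows with applications to market equilibria," *Math. Oper. Res.*, vol. 39, 2014.

[5] S. Jiang, L. Li, A. Sidford, and C. Zhang, "Two-sparse finite-sum optimization," arXiv:2612.06765, 2026.

[6] N. Olver and L. A. Végh, "A simpler and faster strongly polynomial algorithm for generalized flow maximization," *J. ACM*, vol. 67, 2020.

[7] J. Garg, S. Taherijam, and V. V. Vazirani, "A strongly polynomial algorithm for Arctic auctions," arXiv:2604.24756, 2026.

[8] L. A. Végh, "A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives," *SIAM J. Comput.*, vol. 45, 2016.

[9] J. B. Orlin, "A faster strongly polynomial minimum cost flow algorithm," *Oper. Res.*, vol. 41, 1993.

[10] D. Dadush, J. B. Orlin, A. Sidford, and L. A. Végh, "From incremental transitive cover to strongly polynomial maximum flow," arXiv:2510.20368, 2025.

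[11] S. A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix," *Math. Prog.*, vol. 74, 1996.

[12] D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *J. ACM*, vol. 37, 1990.

[13] M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu, "Matrix scaling and balancing via box constrained Newton's method and interior point methods," *Proc. FOCS*, 2017.

[14] A. Wice, "Maximum flow and minimum-cost flow in near-linear time," arXiv:2612.21496, 2026.

[15] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford, "A deterministic almost-linear time algorithm for minimum-cost flow," *Proc. FOCS*, 2023; arXiv:2309.16629.

[16] R. K. Ahuja, D. S. Hochbaum, and J. B. Orlin, "Solving the convex cost integer dual network flow problem," *Mgmt. Sci.*, vol. 49, 2003.

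[17] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. Syst. Sci.*, vol. 26, 1983.
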